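# Multiplayer Cost Games with Smaller Nash Equilibria and Credible Threats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brihaye, De Pril and Schewe proved that every cost-prefix-linear, positionally coalition-determined cost game with vertex set $V$ and player set $\Pi$ has a Nash equilibrium with memory $|V|+|\Pi|$. We strengthen this theorem in two directions, keeping their model of pure strategies computed by automata that read vertices.

First, the size of the graph can be removed from the bound. If all out-degrees are at most $\Delta$, where $\Delta\ge 3$, then memory $(2\Delta-3)(|\Pi|-1)+4$ suffices, even when linearity is weakened to monotonicity. For all $\Delta\ge3$ and $|\Pi|\ge2$, this is optimal up to the additive constant $4$. No bound in terms of the number of players alone exists, even for two-player mean-payoff games.

Second, in games with monotone costs, the threats made by players with continuous costs can be made credible with finite memory. In particular, if all costs are monotone and continuous, for instance discounted with individual discount factors, then there is an exact finite-memory subgame perfect equilibrium.

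## 1 Introduction

A system whose components pursue their own quantitative goals can be modelled as a multiplayer game on a finite graph. An equilibrium of this game is a protocol that no component wants to leave. If the protocol is to be implemented, each component should need few memory states. It should also be willing to carry out what the protocol prescribes.

The basic result on the first requirement is due to Brihaye, De Pril and Schewe [5]. For a class of games that includes mean-payoff, discounted and parity objectives, they construct a Nash equilibrium with $|V|+|\Pi|$ memory states per player. The players follow a fixed play and jointly punish the first one to leave it.

This construction has two drawbacks. Every player stores the whole play, so the memory grows with the state space of the system. Moreover, a punishment may hurt those who inflict it, so the equilibrium need not be subgame perfect, as is pointed out in the appendix of [5].

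*Our contribution.* We first determine, up to four states, the worst-case memory needed under the hypotheses of [5] as a function of the number of players and of a bound $\Delta\ge3$ on the out-degree.

- Memory $(2\Delta-3)(|\Pi|-1)+4$ always suffices, and cost-prefix-linearity can be weakened to a monotonicity condition (Theorem 6). For example, two players on a graph of out-degree three need seven states each, however large the graph is.
- Memory $(2\Delta-3)(|\Pi|-1)$ is sometimes necessary (Theorem 8).
- The dependence on $\Delta$ cannot be dropped for classical objectives either. Some two-player mean-payoff games require memory $\Omega(|V|^{1/4})$ in every Nash equilibrium (Theorem 9).

We then turn to credibility. For monotone costs, we show that all players with continuous costs can be made to play optimally after every history, at the price of a finite amount of additional memory (Theorem 10). If all costs are monotone and continuous, this gives a finite-memory subgame perfect equilibrium (Corollary 11). The theorem also applies when discounted players share the game with mean-payoff or parity players, who keep the Nash guarantee (Theorem 16). We give no explicit bound on this additional memory, and we show that no bound depending only on the graph exists (Proposition 14).

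*Related work.* Le Roux and Pauly [14] extend the finite-memory existence result of [5] to much more general preferences. Main [15] obtains bounds that depend only on the number $n$ of players: $n^2$ for reachability games, and $n^2+2n$ for safety and shortest-path games. His bounds also hold on infinite graphs and for the harder task of matching a given equilibrium, but they are specific to these objectives. His lower bound for Büchi games concerns equilibria with prescribed winners, whereas Theorems 8 and 9 concern all equilibria. Alluwaym, Main and Schewe [2] obtain memoryless equilibria for several qualitative objectives by using randomisation.

As in [5, 14, 15], our automata read vertices. This matters for the bounds: an automaton that is shown the edges can implement the equilibrium of [5] with $|\Pi|$ states.

Subgame perfect equilibria exist for continuous costs [10], but the compactness proof gives no information on memory. Finite memory is known to suffice for quantitative reachability [4]. For finitely many outcomes or prefix-independent outcomes, it suffices for *weak* subgame perfect equilibria [6]. These results do not cover discounted costs, for which we know of no earlier exact finite-memory result. The constructions in [4, 6, 9] start from a large set of plays or outcomes and eliminate the unstable ones. We instead grow finite sets of plays, and let finitely many such sets justify one another in a cycle.

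*Organization of the paper.* Section 2 fixes the model and states the problems. Section 3 contains the general theorems, and Section 4 specialises them to classical objectives. The lower bounds are proved in the Technical Appendix.

## 2 General Background

We use the model of [5].

**Definition 1.** A *multiplayer cost game* $\mathcal G=(\Pi,V,(V_i)_{i\in\Pi},E,(\mathsf{Cost}_i)_{i\in\Pi})$ consists of

- a finite set $\Pi$ of players,
- a finite directed graph $(V,E)$ in which every vertex has a successor,
- a partition $(V_i)_{i\in\Pi}$ of $V$, where player $i$ *owns* the vertices in $V_i$, and
- for each player $i$, a function $\mathsf{Cost}_i$ from infinite paths to $\mathbb R\cup\{\pm\infty\}$, which he wants to minimise.

Infinite paths are called *plays* and finite paths *histories*. An *initialised* game $(\mathcal G,v_0)$ starts at $v_0$. A *simple lasso* is a play $xc^\omega$ such that no vertex occurs twice in $xc$; here $x$ may be empty. A sequence of plays *converges* to $\rho$ if its members share longer and longer prefixes with $\rho$. The function $\mathsf{Cost}_i$ is *continuous* if, for every such sequence, the costs converge to $\mathsf{Cost}_i(\rho)$ in $[-\infty,+\infty]$.

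A *strategy* of player $i$ chooses a successor after each history that ends in $V_i$. It is *positional* if the choice depends only on the last vertex. A *strategy automaton* for player $i$ has a finite set $M$ of states, an initial state, an update function $M\times V\to M$ and a move function $M\times V_i\to V$. When the token arrives at a vertex $w$, the automaton reads $w$ in its current state $m$. The pair $(m,w)$ determines the next state and, if $w\in V_i$, the move. A profile of strategies has *memory $m$* if each of its strategies is computed by an automaton with at most $m$ states.

Given a profile and a history $g$ from $v_0$, let $\mathsf{out}(g)$ be the play that begins with $g$ and then follows the profile. The *outcome* of the profile is $\mathsf{out}(v_0)$.

**Definition 2.** A profile is *stable for player $i$ at $g$* if $\mathsf{Cost}_i(\mathsf{out}(g))\le\mathsf{Cost}_i(\rho)$ for every play $\rho$ that begins with $g$ and in which, after $g$, all other players follow the profile.

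A profile is a *Nash equilibrium* if it is stable for every player at $v_0$. For $C\subseteq\Pi$, a Nash equilibrium is *$C$-perfect* if it is stable for every player of $C$ at every history from $v_0$. A $\Pi$-perfect Nash equilibrium is a *subgame perfect equilibrium*.

Two classical cost functions are derived from prices on the edges. If $p_1,p_2,\dots$ are the prices along a play, its *mean-payoff* cost is $\limsup_k\frac1k\sum_{l\le k}p_l$. Its *discounted* cost with factor $\lambda\in(0,1)$ is $(1-\lambda)\sum_{l\ge1}\lambda^{l-1}p_l$.

**Example 3.** This game is adapted from Solan and Vieille [16]. Player 1 owns the initial vertex $A$, player 2 owns $B$, and $X,Y$ are sinks. For a parameter $N\ge2$, the edges and prices are as follows.

| Edges | Price for player 1 | Price for player 2 |
|---|---|---|
| $(A,B)$, $(B,A)$ | $0$ | $0$ |
| $(A,X)$, $(X,X)$ | $-2^{-N}$ | $1$ |
| $(B,Y)$, $(Y,Y)$ | $-1$ | $2^{-N}$ |

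With mean-payoff costs, there is no subgame perfect equilibrium. Suppose there were one. After no history can the play stay in $\{A,B\}$ forever, because player 1 prefers $X$. From $B$ it cannot end in $X$, because player 2 prefers $Y$. So from $B$ it always ends in $Y$, and therefore player 1 never moves to $X$. But then player 2 gains by never moving to $Y$.

We address the following questions.

**Problem 1.** Under the hypotheses of [5], how much memory does a Nash equilibrium need?

**Problem 2.** For which sets $C$ of players is there a finite-memory $C$-perfect Nash equilibrium?

## 3 Results

We begin with the hypotheses on the game.

**Definition 4.** A cost game is *cost-prefix-linear* [5] if, for every player $i$ and history $hv$, there are reals $a$ and $b\ge0$ with $\mathsf{Cost}_i(h\rho)=a+b\cdot\mathsf{Cost}_i(\rho)$ for all plays $\rho$ from $v$. It is *cost-prefix-monotone* if, for every player $i$, history $hv$ and plays $\rho,\rho'$ from $v$,
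$$\mathsf{Cost}_i(\rho)\le\mathsf{Cost}_i(\rho')\ \Longrightarrow\ \mathsf{Cost}_i(h\rho)\le\mathsf{Cost}_i(h\rho').$$

Linearity implies monotonicity. The converse fails: the largest price seen along a play is a monotone cost that is in general not linear. Closely related monotonicity conditions are used for zero-sum games in [11, 13].

**Definition 5.** A cost game is *positionally coalition-determined* if every player $j$ has values $\mathsf{Val}_j(v)\in\mathbb R\cup\{\pm\infty\}$, a positional strategy $\sigma_j$, and an opposing positional strategy $\tau^j:V\setminus V_j\to V$ of the other players, such that for every vertex $v$:

- every play from $v$ that follows $\sigma_j$ has $\mathsf{Cost}_j\le\mathsf{Val}_j(v)$, and
- every play from $v$ that follows $\tau^j$ has $\mathsf{Cost}_j\ge\mathsf{Val}_j(v)$.

The definition in [5] asks for the second inequality for some gain function bounded above by $\mathsf{Cost}_j$. This is equivalent, since that function can be replaced by $\mathsf{Cost}_j$.

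### 3.1 The Memory of Nash Equilibria

**Theorem 6.** *Let $(\mathcal G,v_0)$ be cost-prefix-monotone and positionally coalition-determined, and let $\Delta\ge3$ bound the out-degree of its vertices. Then there is a Nash equilibrium with memory*
$$\min\bigl\{\,|V|+|\Pi|,\ \ (2\Delta-3)(|\Pi|-1)+4\,\bigr\}.$$

The proof rests on three savings. A player remembers only a colour of the previous vertex. Two colours are shared between all his opponents. Finally, he needs no separate states for punishing: he remembers the culprit by always entering a state in which every possible next vertex looks like a new deviation of that culprit.

We use a standard greedy colouring argument.

**Lemma 7.** *Suppose that every node of a finite loopless directed graph has a list of colours that is longer than twice its out-degree. Then each node can be given a colour from its list so that the two ends of every arc have different colours.*

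*Proof.* Some node has in-degree at most its out-degree. Remove it and colour the rest by induction. The removed node has fewer neighbours than colours in its list. ∎

*Proof of Theorem 6.* Let $\sigma:V\to V$ combine the strategies $\sigma_j$ of Definition 5. Its outcome is a simple lasso
$$\rho=v_0\dots v_{r-1}(v_r\dots v_s)^\omega .$$

*Step 1: a sufficient condition.* Suppose that a profile has the following property.

> (∗) The outcome is $\rho$. If player $j$ is the first to leave $\rho$, then all other players follow $\tau^j$ from then on.

Then it is a Nash equilibrium, by the argument of [5, 17]. Indeed, suppose that $j$ alone deviates, and first does so after the prefix $hv$ of $\rho$. Write $\rho=h\eta$, and let $h\eta'$ be the new play. Both $\eta$ and $\eta'$ start at $v\in V_j$. The play $\eta$ follows $\sigma_j$ and $\eta'$ follows $\tau^j$, so
$$\mathsf{Cost}_j(\eta)\le\mathsf{Val}_j(v)\le\mathsf{Cost}_j(\eta').$$
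Monotonicity gives $\mathsf{Cost}_j(h\eta)\le\mathsf{Cost}_j(h\eta')$.

As in [5], property (∗) can be obtained with an initial state, one state for each vertex of $\rho$ and one for each opponent. This gives the bound $|V|+|\Pi|$. For the second bound, we fix a player $i$ and build his automaton.

*Step 2: colours.* Let $U=\{v_0,\dots,v_s\}$. If $r\ge1$, let $u^*=v_{r-1}$; if $r=0$, ignore all mention of $u^*$ below. The map $\sigma$ is injective on $U\setminus\{u^*\}$. For $j\ne i$, put
$$L_j=(U\cap V_j)\setminus\{u^*\},\qquad T_j=\sigma(L_j).$$
The sets $T_j$ are pairwise disjoint. Call $u\in L_j$ *inner* if all its successors lie in $T_j$.

Take pairwise disjoint sets of colours: a set $K_j$ of size $2\Delta-3$ for each $j\neq i$, and a shared set $K$ of size $2$. The list of $u\in L_j$ is $K_j\cup K$ if $u$ is inner, and $K_j$ otherwise.

For distinct $u,u'\in L_j$, draw an arc $u\to u'$ if $(u,\sigma(u'))\in E$. The number of arcs leaving $u$ is one less than the number of its successors in $T_j$. This is at most $\Delta-1$, and at most $\Delta-2$ if $u$ is not inner. The lists have sizes $2\Delta-1$ and $2\Delta-3$ respectively, so Lemma 7 provides a colouring $\chi$ of each $L_j$.

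*Step 3: states.* The state set is
$$M=\{\top,\star\}\cup K\cup\bigcup_{j\ne i}K_j ,$$
which has the required size. For $u\in U$, put
$$\mu(u)=\begin{cases}\top&\text{if }u\in V_i,\\ \star&\text{if }u=u^*\notin V_i,\\ \chi(u)&\text{otherwise.}\end{cases}$$
A state $m$ *expects* a vertex $w$ if $m=\top$, or if $w=\sigma(u)$ for some $u\in U$ with $\mu(u)=m$. By injectivity of $\sigma$, each vertex is expected by at most one colour.

A pair $(m,w)$ *blames* player $j\ne i$ if $m$ does not expect $w$ and one of the following holds:

- $m\in K_j$;
- $m\in K$ and $w\in T_j$;
- $m=\star$ and $u^*\in V_j$.

A pair blames at most one player.

*Claim 1. If $u\in U\cap V_j$ with $j\ne i$, and $w\ne\sigma(u)$ is a successor of $u$, then $(\mu(u),w)$ blames $j$.*

This is clear for $u=u^*$, because $\star$ expects only $\sigma(u^*)$. So let $u\in L_j$. Either $\chi(u)\in K_j$, or $\chi(u)\in K$. In the second case $u$ is inner, so $w\in T_j$. It thus suffices to show that $\chi(u)$ does not expect $w$.

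Suppose that $w=\sigma(u')$ and $\chi(u')=\chi(u)$. Then $u'\in L_j$: in the first case because its colour lies in $K_j$, and in the second because $\sigma(u')\in T_j$. So $u\to u'$ is an arc whose ends have the same colour, a contradiction.

*Claim 2. For every $x\in V$ and $j\ne i$, there is a state $\beta_j(x)$ such that $(\beta_j(x),w)$ blames $j$ for every successor $w$ of $x$.*

If some colour of $K_j$ expects no successor of $x$, take that colour. Otherwise, the colours of $K_j$ expect at least $2\Delta-3\ge\Delta$ distinct successors of $x$, hence all of them. All successors of $x$ then lie in $T_j$, and none is expected by a colour of $K$. Take a colour of $K$.

*Step 4: transitions.* The initial state is $\top$. On reading $w$ in state $m$, the automaton acts as follows.

- If $m$ expects $w$ and $w\in U$, it enters $\mu(w)$. If $w\in V_i$, it plays $\sigma(w)$.
- If $(m,w)$ blames $j$, it enters $\beta_j(w)$. If $w\in V_i$, it plays $\tau^j(w)$.
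- In all other cases it acts arbitrarily.

Give every player such an automaton. By induction, after a prefix of $\rho$ that ends in $u$, each automaton is in its state $\mu(u)$, which expects $\sigma(u)$. So the outcome is $\rho$.

Suppose that $j$ is the first to leave $\rho$. By Claim 1, every other player's automaton blames $j$ on reading the next vertex. By Claim 2, it does so again at every later vertex. Hence (∗) holds. ∎

The next two theorems complete our answer to Problem 1. They are proved in Appendices A and B.

**Theorem 8.** *For all $n\ge2$ and $\Delta\ge3$, there is an initialised cost-prefix-linear, positionally coalition-determined game with $n$ players and out-degree at most $\Delta$ in which every Nash equilibrium needs memory at least $(2\Delta-3)(n-1)$.*

For $n=2$, this game has $4\Delta-4$ vertices. So without a bound on the degree, memory $|V|/2-1$ can be necessary. The costs in Theorem 8 are designed for the purpose, but unbounded memory is also needed for a classical objective.

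**Theorem 9.** *For every $m\ge1$, there is an initialised two-player game with mean-payoff costs and at most $333m^4$ vertices that has no Nash equilibrium with memory $m$.*

### 3.2 Credible Threats

Let $C\subseteq\Pi$ and $V_C=\bigcup_{i\in C}V_i$. Given positional strategies $\sigma_C$ for the players in $C$, let $\mathcal G[\sigma_C]$ be the game in which each vertex of $V_C$ keeps only the edge chosen by $\sigma_C$.

**Theorem 10.** *Let $(\mathcal G,v_0)$ be cost-prefix-monotone, and let $C$ be a set of players whose costs are continuous. Then there are positional strategies $\sigma_C$ and an integer $r$ with the following property. For every Nash equilibrium of $(\mathcal G[\sigma_C],v_0)$, there is a $C$-perfect Nash equilibrium of $(\mathcal G,v_0)$ with the same outcome. If the former has memory $m$, then the latter has memory $m(|V|+1)+r$.*

No determinacy hypothesis is needed here. If $C=\Pi$, then $\mathcal G[\sigma_C]$ has only one profile, which is positional and is a Nash equilibrium. This gives the following consequence.

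**Corollary 11.** *Every initialised cost-prefix-monotone game with continuous costs has a finite-memory subgame perfect equilibrium whose outcome is a simple lasso.*

To prove Theorem 10, we look for a finite set of plays in which each play is enforced by the threat of switching to another one. This way of describing equilibria goes back to Abreu's penal codes [1]. The thresholds below resemble those of [6, 9] and the requirements of [3]. The new point is that the set can be chosen finite.

A *family* is a set of plays that is closed under taking suffixes and contains a play from every vertex. For $v\in V_C$, write $\mathsf{Cost}_v$ for the cost function of the owner of $v$. For a family $P$ and an edge $(v,w)$ with $v\in V_C$, put
$$\mathsf{thr}_P(v,w)=\sup\{\mathsf{Cost}_v(v\rho):\rho\in P\text{ starts at }w\},\qquad \mathsf{req}_P(v)=\min_{(v,w)\in E}\mathsf{thr}_P(v,w).$$
The family $P$ *supports* a play $\rho$ from $v$ if $v\notin V_C$ or $\mathsf{Cost}_v(\rho)\le\mathsf{req}_P(v)$. A play supported by $P$ is supported by every larger family.

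A *frame* is a set $S\subseteq E$ that contains all edges leaving vertices outside $V_C$, and at least one edge leaving each vertex of $V_C$. An *$S$-play* is a play that uses only edges of $S$. The $S$-plays that are simple lassos form a finite family $\mathsf{Las}(S)$.

Finally, $\mathsf{Safe}(P)$ is the frame that contains an edge $(v,w)$ with $v\in V_C$ exactly when $\mathsf{thr}_P(v,w)=\mathsf{req}_P(v)$.

The next two lemmas assume the hypotheses of Theorem 10.

**Lemma 12.** *For every finite family $P$, there are a finite family $Q\supseteq P$ and a frame $S$ such that $Q$ supports all plays in $Q\setminus P$ and all $S$-plays.*

*Proof.* Define finite families by $P_0=P$ and
$$P_{t+1}=P_t\cup\{v\rho:\ (v,w)\in\mathsf{Safe}(P_t),\ \rho\in P_t\text{ starts at }w\}.$$
By definition of $\mathsf{Safe}$, the family $P_t$ supports every play in $P_{t+1}\setminus P_t$. Let $P_\infty=\bigcup_tP_t$.

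Let $S$ be the set of edges that lie in $\mathsf{Safe}(P_t)$ for infinitely many $t$. Since $E$ is finite, $S$ is a frame, and there is a $T$ with $\mathsf{Safe}(P_t)\subseteq S$ for all $t\ge T$.

The family $P_\infty$ is closed under prefixing an edge of $S$, because such an edge is safe at arbitrarily late times. Hence $P_\infty$ consists exactly of the plays $h\pi$ in which $\pi\in P_T$ and all edges before $\pi$ lie in $S$. Here $h$ may be empty. Only finitely many of these plays have an $h$ without repeated vertices. Choose $T'\ge T$ such that $P_{T'}$ contains them all, and put
$$Q=P_{T'}\cup\mathsf{Las}(S).$$
We show that $\mathsf{thr}_Q=\mathsf{thr}_{P_\infty}$.

Every $S$-play $\rho$ is a limit of plays of $P_\infty$: follow $\rho$ for a long time, and then follow a play of $P$. So if $\rho$ starts at $w$, and $(v,w)\in E$ with $v\in V_C$, continuity gives
$$\mathsf{Cost}_v(v\rho)\le\mathsf{thr}_{P_\infty}(v,w).\tag{1}$$
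Together with $P_{T'}\subseteq P_\infty$, this yields $\mathsf{thr}_Q\le\mathsf{thr}_{P_\infty}$.

For the converse, fix $i\in C$. We claim that for each play $h\pi\in P_\infty$ as above, some play of $Q$ has the same first vertex and costs player $i$ at least as much. We use induction on the length of $h$.

If $h$ has no repeated vertex, then $h\pi\in Q$. Otherwise, cut $h$ at its first repetition. This gives $h=xcy$, where $xc$ has no repeated vertex, and $c$ and $y$ are non-empty and begin with the same vertex. Let $\eta=y\pi$.

- Suppose that $\mathsf{Cost}_i(c\eta)\le\mathsf{Cost}_i(\eta)$. Then $\mathsf{Cost}_i(h\pi)\le\mathsf{Cost}_i(xy\pi)$ by monotonicity, and the induction hypothesis applies to $xy\pi$.
- Otherwise, monotonicity shows that $\mathsf{Cost}_i(xc^k\eta)$ is non-decreasing in $k$. By continuity, it converges to $\mathsf{Cost}_i(xc^\omega)$. So $\mathsf{Cost}_i(h\pi)\le\mathsf{Cost}_i(xc^\omega)$, and $xc^\omega\in\mathsf{Las}(S)$.

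This proves the claim. By monotonicity, the comparison survives prefixing a vertex $v\in V_i$. Hence $\mathsf{thr}_{P_\infty}\le\mathsf{thr}_Q$, and so
$$\mathsf{thr}_Q=\mathsf{thr}_{P_\infty}=\lim_t\mathsf{thr}_{P_t}.\tag{2}$$

Let $(v,w)\in S$ with $v\in V_C$. For infinitely many $t$, this edge minimises $\mathsf{thr}_{P_t}(v,\cdot)$. By (2), it also minimises $\mathsf{thr}_Q(v,\cdot)$. By (1) and (2), every $S$-play that begins with this edge therefore costs the owner of $v$ at most $\mathsf{req}_Q(v)$. Thus $Q$ supports all $S$-plays.

Any other play of $Q\setminus P$ lies in $P_{t+1}\setminus P_t$ for some $t<T'$. It is supported by $P_t$, and hence by $Q$. ∎

Lemma 12 says nothing about the plays of $P$ itself. We support them by applying the lemma around a cycle.

**Lemma 13.** *There are a finite family $R$ and a frame $S$ such that $R$ supports all plays of $R$ and all $S$-plays.*

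*Proof.* For each frame $S$, apply Lemma 12 to $\mathsf{Las}(S)$. Call the resulting family $Q(S)$ and the resulting frame $F(S)$. There are finitely many frames, so $F$ has a cycle $S_0,\dots,S_{k-1}$, with $F(S_l)=S_{l+1}$ and indices taken modulo $k$. Put
$$R=Q(S_0)\cup\dots\cup Q(S_{k-1}).$$
Every $S_l$-play, and in particular every play of $\mathsf{Las}(S_l)$, is supported by $Q(S_{l-1})$. Every play of $Q(S_l)\setminus\mathsf{Las}(S_l)$ is supported by $Q(S_l)$. So $R$ and $S_0$ are as required. ∎

*Proof of Theorem 10.* Take $R$ and $S$ from Lemma 13. Let $r=|R|$, and let $\sigma_C$ choose an edge of $S$ at each vertex of $V_C$. Every play of $\mathcal G[\sigma_C]$ is then an $S$-play.

For each edge $(v,w)$, choose a play $\pi_{v,w}\in R$ from $w$. If $v\in V_C$, choose it so that $\mathsf{Cost}_v(v\pi_{v,w})=\mathsf{thr}_R(v,w)$. This is possible because $R$ is finite.

Given a Nash equilibrium $\gamma$ of $(\mathcal G[\sigma_C],v_0)$, define a profile of $\mathcal G$ with two phases.

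1. As long as the history stays in $\mathcal G[\sigma_C]$, everybody follows $\gamma$.
2. When an edge $(v,w)$ outside $\mathcal G[\sigma_C]$ is first taken, everybody starts to follow $\pi_{v,w}$. From then on, whenever anyone leaves the current play by an edge $(v',w')$, everybody switches to $\pi_{v',w'}$.

The outcome is that of $\gamma$. In the first phase, a player stores his state in $\gamma$ and the last vertex, if there is one. In the second, he stores the remaining part of the current play, which belongs to $R$. This gives the memory bound.

If a player outside $C$ deviates alone, the play stays in $\mathcal G[\sigma_C]$. He cannot gain, because $\gamma$ is a Nash equilibrium there.

Now let $i\in C$. We first show that, for every history $hv$ from $v_0$ with $v\in V_i$ and every successor $w$ of $v$,
$$\mathsf{Cost}_i(\mathsf{out}(hv))\le\mathsf{Cost}_i(\mathsf{out}(hvw)).\tag{3}$$
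If $w$ is the prescribed move, the two plays are equal. Otherwise, in either phase, $\mathsf{out}(hvw)=hv\pi_{v,w}$. Moreover $\mathsf{out}(hv)=h\rho$, where $\rho$ is an $S$-play or a play of $R$. Since $R$ supports $\rho$,
$$\mathsf{Cost}_i(\rho)\le\mathsf{req}_R(v)\le\mathsf{thr}_R(v,w)=\mathsf{Cost}_i(v\pi_{v,w}).$$
Monotonicity gives (3).

We finish with the usual one-shot deviation argument (cf. [4]). Let $g$ be a history from $v_0$, and let $\rho'$ be a play that begins with $g$ and in which only $i$ deviates after $g$. Let $g=g_0,g_1,\dots$ be the successive prefixes of $\rho'$ from $g$ onwards. By (3), the sequence $\mathsf{Cost}_i(\mathsf{out}(g_k))$ is non-decreasing. The plays $\mathsf{out}(g_k)$ converge to $\rho'$, so continuity gives $\mathsf{Cost}_i(\mathsf{out}(g))\le\mathsf{Cost}_i(\rho')$. ∎

Example 3 shows that continuity cannot simply be dropped from Corollary 11. The same graph shows that Theorem 6 has no analogue for subgame perfect equilibria. The proof is in Appendix C.

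**Proposition 14.** *Give both players of Example 3 discounted costs with factor $1/2$. Then every subgame perfect equilibrium of this four-vertex game needs memory at least $\sqrt{N/2}$.*

## 4 Applications

We call a cost function *classical* if it is of one of the following kinds.

1. A discounted cost.
2. A mean-payoff cost.
3. A *reachability-price* cost with non-negative prices: the sum of the prices up to the first visit to a goal set, or $+\infty$ if there is no such visit.
4. A *price-per-reward* cost with positive rewards: the limit superior of the accumulated price divided by the accumulated reward.
5. A *parity* cost: $0$ if the play satisfies a given parity condition, and $1$ otherwise.

Different players may have different kinds of costs, as well as different prices, goals and discount factors. We use the following known facts. Linearity is shown in [5]. For positional determinacy, see [19], [7], [12], [18] and [8], in the order of the list.

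**Theorem 15 (known).** *On every finite graph, a cost game with classical costs is cost-prefix-linear and positionally coalition-determined.*

Discounted costs are continuous. So are reachability-price costs with positive prices. Indeed, such a cost is constant near a play that reaches the goal, and a play that avoids the goal for $k$ steps costs at least $k$ times the least price.

**Theorem 16.** *Let $(\mathcal G,v_0)$ have classical costs and out-degree at most $\Delta$, where $\Delta\ge3$.*

1. *There is a Nash equilibrium with memory $(2\Delta-3)(|\Pi|-1)+4$.*
2. *Let $C$ consist of the players whose cost is discounted, or is a reachability-price cost with positive prices. There is a finite-memory $C$-perfect Nash equilibrium. If $C=\Pi$, it is subgame perfect.*

*Proof.* The first statement follows from Theorems 15 and 6. For the second, take $\sigma_C$ from Theorem 10. The game $\mathcal G[\sigma_C]$ again has classical costs, so it has a finite-memory Nash equilibrium by the first statement. Theorem 10 turns it into the required equilibrium of $\mathcal G$. ∎

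## References

1. D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56, 1988.
2. M. Alluwaym, J. C. A. Main, and S. Schewe. Simple Nash equilibria for qualitative multiplayer games. arXiv:2607.07151, 2026.
3. L. Brice, J.-F. Raskin, and M. van den Bogaard. Subgame-perfect equilibria in mean-payoff games. In *CONCUR*, 2021.
4. T. Brihaye, V. Bruyère, N. Meunier, and J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. In *CSL*, 2015. arXiv:1504.01557.
5. T. Brihaye, J. De Pril, and S. Schewe. Multiplayer cost games with simple Nash equilibria. In *LFCS*, 2013. arXiv:1210.3548.
6. V. Bruyère, S. Le Roux, A. Pauly, and J.-F. Raskin. On the existence of weak subgame perfect equilibria. arXiv:1612.01402, 2016.
7. A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.
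8. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.
9. J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Solan, and K. Vrieze. Perfect-information games with lower-semicontinuous payoffs. *Mathematics of Operations Research* 35, 2010.
10. D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory* 31, 1983.
11. H. Gimbert and W. Zielonka. Games where you can play optimally without any memory. In *CONCUR*, 2005.
12. L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao. On short paths interdiction problems: total and node-wise limited interdiction. *Theory of Computing Systems* 43, 2008.
13. A. Kozachinskiy. Continuous positional payoffs. arXiv:2012.09047, 2020.
14. S. Le Roux and A. Pauly. Extending finite memory determinacy to multiplayer games. *Information and Computation* 261, 2018. arXiv:1602.08912.
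15. J. C. A. Main. Arena-independent memory bounds for Nash equilibria in reachability games. In *STACS*, 2024. Extended version: arXiv:2310.02142.
16. E. Solan and N. Vieille. Deterministic multi-player Dynkin games. *Journal of Mathematical Economics* 39, 2003.
17. F. Thuijsman and T. E. S. Raghavan. Perfect information stochastic games and related classes. *International Journal of Game Theory* 26, 1997.
18. A. Trivedi. *Competitive optimisation on timed automata*. PhD thesis, University of Warwick, 2009.
19. U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.

## Technical Appendix

### A Proof of Theorem 8

Let $k=n-1$ and $d=2\Delta-3$. The players are $0,1,\dots,k$.

*The graph.* For $1\le j\le k$ and $a\in\mathbb Z_d$, there are vertices $u_{j,a}\in V_j$ and $z_{j,a}\in V_0$. They form a directed cycle, the *ring*:
$$u_{1,0}\,z_{1,0}\,u_{1,1}\,z_{1,1}\cdots u_{k,d-1}\,z_{k,d-1}\,u_{1,0}.$$
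The initial vertex is $v_0=u_{1,0}$. Player 0 also owns a directed tree of out-degree at most two, with root $x$ and leaves $t_1,\dots,t_k$. For $k=1$, this tree is the single edge $(x,t_1)$. There are three further kinds of edges:

- the *return edges* $(t_j,v_0)$;
- the *alarms* $(z_{j,a},x)$;
- the *cheats* of player $j$, namely $(u_{j,a},x)$ and $(u_{j,a},z_{j,a+b})$ for $1\le b\le\Delta-2$.

All out-degrees are at most $\Delta$.

*The costs.* Player 0 pays $1$ if there are infinitely many alarms, and $0$ otherwise.

Give ring edges and return edges the factor $f(e)=1/4$, and all other edges the factor $f(e)=1$. For $j\ge1$, let the price $p_j(e)$ be $-1$ on the cheats of $j$, $2$ on $(t_j,v_0)$, and $0$ elsewhere. For a play $\rho$ with edges $e_1,e_2,\dots$, put
$$D_j(\rho)=\sum_{l\ge1}p_j(e_l)\prod_{l'<l}f(e_{l'}).$$
The edges of factor $1$ form an acyclic graph, in which a path contains at most one cheat. Cut $\rho$ after each edge of factor $1/4$. This gives finite *blocks*, each with total price in $[-1,2]$, which are weighted by $1,\frac14,\frac1{16},\dots$. So the series converges, and $D_j(\rho)\le8/3$.

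Let $\mathsf{Cost}_j(\rho)=+\infty$ if $j$ cheats infinitely often, and $\mathsf{Cost}_j(\rho)=D_j(\rho)$ otherwise.

Prefixing an edge $e$ leaves $\mathsf{Cost}_0$ unchanged and turns $\mathsf{Cost}_j$ into $p_j(e)+f(e)\,\mathsf{Cost}_j$. So the game is cost-prefix-linear, with positive slopes.

*Determinacy.* Player 0 secures his least possible cost by never raising an alarm. His value is $0$ everywhere, and any positional $\tau^0$ will do.

For $j\ge1$, let $\sigma_j$ never cheat. Let $\tau^j$ move to $x$ from every ring vertex outside $V_j$, and move towards $t_j$ in the tree whenever possible. Let $\mathsf{Val}_j(v)$ be the cost for $j$ of the play from $v$ that follows both strategies. Put $W=\mathsf{Val}_j(t_j)$, so that $W\ge2$. Then $\mathsf{Val}_j$ equals

- $W/4$ on $V_j$;
- $W$ on the other ring vertices, and on the tree path from $x$ to $t_j$;
- $W-2$ on the rest of the tree.

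For an edge $e=(v,w)$, compare $p_j(e)+f(e)\mathsf{Val}_j(w)$ with $\mathsf{Val}_j(v)$. They are equal on the edges chosen by $\sigma_j$ and $\tau^j$. On a cheat of $j$, the first is $W-1\ge W/4=\mathsf{Val}_j(v)$. On every edge that leaves a vertex outside $V_j$, the list above shows that the first is at most the second.

Now iterate these inequalities along a play from $v$, noting that the products of the factors tend to $0$. If the play follows $\sigma_j$, we get $\mathsf{Cost}_j=D_j\le\mathsf{Val}_j(v)$. If it follows $\tau^j$, we get $\mathsf{Cost}_j\ge D_j\ge\mathsf{Val}_j(v)$. So the game is positionally coalition-determined.

*The lower bound.* Consider a Nash equilibrium in which player 0 uses a strategy automaton. Player 0 can secure cost $0$, and every other player can secure a finite cost. So the outcome contains finitely many alarms and cheats, and eventually uses only ring edges. Fix one full turn of the ring in this final part. Let $m_{j,a}$ be the state of the automaton just after it has read $u_{j,a}$ in that turn.

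The rest of the outcome from $u_{j,a}$ costs player $j$ exactly $0$. Suppose that he cheats at this moment and never afterwards. If the block that begins with the cheat does not end with $(t_j,v_0)$, then the rest of the play costs him at most
$$-1+\tfrac14\cdot\tfrac83<0 .$$
Since the slopes are positive, this deviation would be profitable. So the block must end with $(t_j,v_0)$. All its moves after the cheat are made by player 0. They are therefore determined by $m_{j,a}$ and the target of the cheat.

Suppose that $m_{j,a}=m_{j',a'}$ with $(j,a)\ne(j',a')$.

If $j\ne j'$, player 0 answers the cheats $(u_{j,a},x)$ and $(u_{j',a'},x)$ in the same way. But the first answer must lead to $t_j$ and the second to $t_{j'}$, a contradiction.

If $j=j'$, then, since $d=2(\Delta-2)+1$, we may assume that $a'=a+b$ with $1\le b\le\Delta-2$. On the outcome, player 0 reads $z_{j,a'}$ in state $m_{j,a'}$ and takes the ring edge. He therefore also takes it after the cheat $(u_{j,a},z_{j,a'})$. That block then ends with a ring edge, again a contradiction.

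So the $dk$ states $m_{j,a}$ are distinct. ∎

### B Proof of Theorem 9

Put $\theta=2m+\frac1{2m^2}$, $p=9m$ and $q=4m^2p^2=324m^4$.

Player 1 owns $a_1,\dots,a_p$, and player 2 owns $b_1,\dots,b_q$. The game starts at $a_1$. From $a_r$ there are edges to $b_1$ and to every $a_s$ with $s>r$. From $b_r$ there are edges to $a_1$ and to every $b_s$ with $s>r$.

The price of an edge depends only on its source. Player 1 pays $\theta$ at $a_1$ and $-1$ at every $b_r$. Player 2 pays $1$ at every $a_r$ and $-\theta$ at $b_1$. All other prices are $0$.

The visits to $a_1$ divide a play into *rounds*. A round with $x$ vertices of player 1 and $y$ vertices of player 2 has length $x+y$. Its total price is $\theta-y$ for player 1 and $x-\theta$ for player 2. Each player can visit all his vertices in every round. So the outcome of any Nash equilibrium satisfies
$$\mathsf{Cost}_1\le\frac\theta p<\frac13,\qquad\mathsf{Cost}_2\le\frac pq=\frac1{4m^2p}.\tag{4}$$

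Suppose that a Nash equilibrium has memory $m$. The pair of memory states at the start of a round determines the rest of the outcome. So the outcome is eventually periodic, together with the memory states, with a period of at most $m^2$ rounds. Let $\bar x$ and $\bar y$ be the averages of $x$ and $y$ over a period. Then
$$\mathsf{Cost}_1=\frac{\theta-\bar y}{\bar x+\bar y},\qquad\mathsf{Cost}_2=\frac{\bar x-\theta}{\bar x+\bar y}.$$
The number $\bar x-2m$ is either $0$ or at least $1/m^2$ in absolute value. Hence $|\bar x-\theta|\ge1/(2m^2)$.

*Claim. A player whose cost is negative visits at most $m$ of his own vertices in each round of the period.*

Otherwise, the opponent's automaton is in the same state after two of these vertices in one round, say $u$ and a later vertex $u'$. The player can move from $u$ directly to the vertex that follows $u'$, and the opponent then continues exactly as before. The skipped vertices have price $0$ for their owner. Taking this shortcut in every period keeps the negative total price of the period and reduces its length. This is a profitable deviation, which proves the claim.

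If $\mathsf{Cost}_2<0$, then $\bar x<\theta$, and $\bar y\le m$ by the claim. So
$$\mathsf{Cost}_1\ge\frac{\theta-m}{\theta+m}>\frac13,$$
contrary to (4).

If $\mathsf{Cost}_2\ge0$, then $\bar x\ge\theta+1/(2m^2)>m$. The claim gives $\mathsf{Cost}_1\ge0$, so $\bar y\le\theta<p$. Hence $\bar x+\bar y<2p$ and
$$\mathsf{Cost}_2>\frac1{4m^2p},$$
again contrary to (4). ∎

### C Proof of Proposition 14

Fix a subgame perfect equilibrium. For a history that ends in $A$ or $B$, its *continuation* is the play that the equilibrium prescribes from that last vertex. Every continuation reaches a sink, since otherwise player 1 would gain by moving to $X$.

The *delay* of a continuation is the number $k$ of its moves between $A$ and $B$. A continuation with delay $k$ costs each player $2^{-k}$ times his price at the sink reached.

Suppose that all delays are at most $N-2$. A continuation from $B$ that ends in $X$ would cost player 2 more than the $2^{-N}$ that he pays by moving to $Y$. So all continuations from $B$ end in $Y$.

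At $A$, player 1 therefore pays at most $-2^{-(N-1)}$ by moving to $B$. This is less than the $-2^{-N}$ that he pays by moving to $X$. So he never moves to $X$, and all continuations end in $Y$.

Take a history after which player 2 moves to $Y$, at cost $2^{-N}$. By moving to $A$ instead, and then following the equilibrium, he pays at most $2^{-N-2}$. This is a contradiction.

Hence some continuation has a finite delay of at least $N-1$, and so visits $\{A,B\}$ at least $N$ times. If the equilibrium has memory $m$, consider at each of these visits the current vertex and the two memory states. These triples are distinct, since otherwise the continuation would never reach a sink. Thus $2m^2\ge N$. ∎
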